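# On the Number of Local Optimizers of Acquisition Functions in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization chooses each query by maximizing an acquisition function, usually with a local method restarted from several points. We ask how the number of local maxima grows with the number $t$ of noisy observations, for a Matérn kernel of smoothness $\nu$ in dimension $d$. Under the Gaussian process prior with $\nu>2$ and a non-adaptive design, GP-UCB has a bounded expected number of local maxima, however large $t$ is. For PI and EI, the largest expected number over balanced designs has exact order $t^{d/(2\nu+d-1)}$. For arbitrary bounded data, possibly collected adaptively, the number of peaks of PI or EI separated by a constant-factor dip has exact worst-case order $t^{1-(2\nu/(2\nu+d))^2}$. Both exponents exceed that of the information gain. The extra maxima can reduce multi-started gradient ascent to random search, even in exact arithmetic.

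## 1 Introduction

Bayesian optimization minimizes an expensive function $f$ on a compact set $\mathcal X$. Each round fits a Gaussian process to the data and queries a maximizer of an acquisition function, such as probability of improvement (PI), expected improvement (EI), or GP-UCB. This inner problem is commonly solved by local ascent from $N$ random initial points.

Kim and Choi [1] bound the resulting loss in terms of $\beta_g$, the probability that one ascent reaches the global maximizer. They relate $\beta_g$ to the number $\rho_t$ of local maxima. Their Lemma 5 asserts that $\rho_t$ is bounded at each round, without giving a rate, and they attribute the larger losses late in some experiments to its growth. This leaves a basic question: *how fast can $\rho_t$ grow, and does the answer depend on the acquisition function?*

We know of no earlier growth rate for this quantity. Our contributions are as follows:

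- For non-adaptive designs, Theorem 1 bounds the expected number of local maxima of GP-UCB independently of $t$. It also gives the sharp polynomial order for PI and EI over balanced designs.
- For arbitrary designs, Theorem 2 bounds the number of well-separated maxima. The bound for GP-UCB is again independent of $t$, and the bound for PI and EI is again sharp.
- Corollary 1 exhibits designs on which gradient ascent on PI or EI barely moves, so that $\beta_g\to0$.

## 2 Background

This section fixes the model, defines two ways of counting maxima, and reviews related work.

### 2.1 Bayesian Optimization

Let $\mathcal X=[0,1]^d$, $p=2\nu+d$ and $\theta=d/p$. The Matérn kernel is
$$k(x)=\int F(\xi)e^{\mathrm i\xi\cdot x}\,d\xi,\qquad F(\xi)=c_0(c_1+|\xi|^2)^{-p/2},\qquad k(0)=1 .$$
The data are $(x_i,y_i)_{i\le t}$, and the noise variance is $\lambda>0$. The locations $x_i\in\mathcal X$ form the *design* and may repeat. Write $\mathbf k(x)=(k(x-x_i))_i$ and $A=(K+\lambda I)^{-1}$, where $K$ is the Gram matrix. Then
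$$\mu(x)=\mathbf k(x)^\top Ay,\qquad \sigma^2(x)=1-\mathbf k(x)^\top A\mathbf k(x)>0 .$$
Put $w(x)=A\mathbf k(x)$. Since $\lambda w_i(x)$ is the posterior covariance of $f(x)$ and $f(x_i)$,
$$|w_i(x)|\le\sigma(x)\sigma(x_i)/\lambda.\tag{1}$$

Given a threshold $\tau$, let $z=(\tau-\mu)/\sigma$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\psi(z)=z\Phi(z)+\phi(z)$. The acquisition functions are
$$a_{\rm PI}=\Phi(z),\qquad a_{\rm EI}=\sigma\psi(z),\qquad a_{\rm UCB}=-\mu+\alpha\sigma\quad(\alpha\ge0).$$
In the *Bayesian model*, $f\sim\mathcal{GP}(0,k)$ and the noise is independent $\mathcal N(0,\lambda)$.

**Definition 1 (Local maxima).** We write $\rho(a)$ for the number of local maxima of $a$ on $\mathcal X$, including those on the boundary.

**Definition 2 (Peaks).** A set of local maxima of $u$ is *$\varepsilon$-separated* if every path in $\mathcal X$ between two of its members $x,x'$ has a point where $u\le\min\{u(x),u(x')\}-\varepsilon$. We write $\rho(u,\varepsilon)$ for the largest size of such a set.

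**Definition 3 (Fixed and balanced designs).** A design is *fixed* if it is chosen before any response is seen and contains the vertices of $\mathcal X$. It is *$\kappa$-balanced* if $\max_{\mathcal X}\sigma\le\kappa\min_{\mathcal X}\sigma$.

Some restriction is needed, because $\rho(a)$ can be infinite. Take $d\ge2$ and one observation at the center of $\mathcal X$. Then $a_{\rm UCB}$, with $\alpha>0$, is a strictly concave function of $k(x-x_1)$. For a suitable $y_1<0$ it is maximal on a whole sphere.

### 2.2 Counting Local Maxima

Work on the inner problem has addressed gradient-based solvers [2], regret under inexact solutions [3], and hardness for a spherical-linear model [4]. Gramacy et al. [5] place candidates between design points, where local maxima tend to occur. Ament et al. [6] show that numerical underflow can turn multi-started EI into random search, and they remedy this by optimizing $\log a_{\rm EI}$. The obstruction in Corollary 1 survives that remedy.

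We use several known tools. Counting by local polynomial approximation is due to Yomdin [7]. Buhovsky et al. [8] combine it with adaptive partitions, of the kind introduced by Birman and Solomjak [9], to bound peak counts by Sobolev norms. We also use the Kac–Rice method [10] and spectral formulas for kriging on a lattice [11]. Lemma 2(b) is related to the information gain estimates on small cubes in [12].

The additional difficulty here is that PI and EI divide by $\sigma$, which can be of order $t^{-1/2}$. We therefore need to approximate $\sigma$ with small *relative* error.

## 3 Landscape Analysis

The constants $c$ and $C$, and those in $\lesssim$ and $\asymp$, depend only on $d$, $k$ and $\lambda$ unless stated otherwise.

### 3.1 Main Theorems

We first state the results and explain the exponents.

**Theorem 1.** *Let $\nu>2$, and consider the Bayesian model.*

*(i) For every fixed design, $\mathbb E\rho(a_{\rm UCB})\lesssim(1+\alpha)^d$.*

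*(ii) Let $a$ be PI or EI with a deterministic threshold $\tau$, and let $\kappa$ be a sufficiently large constant. For all large $t$,*
$$\sup\mathbb E\rho(a)\asymp t^{d/(2\nu+d-1)},$$
*where the supremum is over fixed $\kappa$-balanced designs with at most $t$ points. The constants may also depend on $\kappa$ and $\tau$.*

The second theorem allows the design to depend on the responses.

**Theorem 2.** *Let $0<\varepsilon\le1\le B$.*

*(i) Let $\nu>2$. In the Bayesian model, under any sequential sampling rule and for every $t$,*
$$\mathbb E\rho(a_{\rm UCB},\varepsilon)\lesssim\big((1+\alpha)/\varepsilon\big)^{d/\nu}.$$

*(ii) Let $\nu>0$, and let $a$ be PI or EI. For all data with $\sup_{\mathcal X}|\mu|\le B$, $|\tau|\le B$ and $|y|^2\le B^2t$,*
$$\rho(\log a,\varepsilon)\lesssim(B^2/\varepsilon)^\theta\,t^{\theta(2-\theta)}.$$
*For fixed $\varepsilon$ and $B$ and all large $t$, this order is attained by such data with at most $t$ observations and $\tau=\min_iy_i$.*

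In the Bayesian model, $\sup|\mu|\le\mathbb E[\sup|f|\mid\text{data}]$. Hence, for any sampling rule and $\tau=\min_iy_i$, part (ii) applies with $B=O(\sqrt{\log t})$ with probability tending to one.

The exponents come from a small oscillation of $\sigma$. On a fine lattice of spacing $h$, $\log\sigma$ oscillates with amplitude $th^p$. PI and EI compare the slope of this oscillation with the slope of $\mu$, so they acquire a maximum in each cell once $th^{p-1}$ is large. GP-UCB depends on $\sigma$ itself, whose Hessian is bounded below independently of the data.

Moreover, $\log a\approx-z^2/2$ amplifies the oscillation by $\sigma^{-2}\asymp t^{1-\theta}$. When $\mu$ is flat, the peaks are therefore distinct once $t^{2-\theta}h^p$ is large.

### 3.2 Lemmas

For a cube $Q$ with center $x_Q$ and side $h\le1$, put
$$\chi_Q(x)=(1+|x-x_Q|/h)^{-d-1},\qquad n(Q)=\sum_i\chi_Q(x_i).$$
Let $J=2$ if $\nu>2$ and $J=0$ otherwise. Define
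$$\|g\|_Q=\max_{|\gamma|\le J}h^{|\gamma|}\sup_Q|\partial^\gamma g|.$$
Fix an integer $m_0>2\nu+2d+2$. All polynomials below have degree at most $2m_0$. By scaling and equivalence of norms, they satisfy
$$\|P\|_Q\lesssim\sup_Q|P|.\tag{2}$$

**Lemma 1 (Local approximation).**

*(a) There are polynomials $q_i$ of degree less than $m_0$ such that $e_i=k(\cdot-x_i)-q_i$ satisfies $\|e_i\|_Q\lesssim h^{2\nu}\chi_Q(x_i)^2$.*

*(b) For $f\sim\mathcal{GP}(0,k)$ there is a random polynomial $f_Q$ of degree less than $m_0$, jointly Gaussian with $f$, such that $\|\partial^\gamma(f-f_Q)(x)\|_{L^2}\lesssim h^{\nu-|\gamma|}$ for $x\in Q$ and $|\gamma|\le J$.*

*Proof.* (a) Let $\eta$ be a smooth, even, compactly supported function equal to one near zero. Split $k=k_{\rm lo}+k_{\rm hi}$, where $k_{\rm lo}$ has spectral density $F(\xi)\eta(h\xi)$. We have
$$|\partial^\gamma F|\lesssim(1+|\xi|)^{-|\gamma|}F.\tag{3}$$
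Integrating by parts either zero or $2d+2$ times gives the bound
$$Ch^{2\nu-|\gamma|}(1+|x|/h)^{-2d-2}$$
for $|\partial^\gamma k_{\rm hi}(x)|$ when $|\gamma|\le J$, and for $|\partial^\gamma k_{\rm lo}(x)|$ when $|\gamma|=m_0$. Take $q_i$ to be the Taylor polynomial of $k_{\rm lo}(\cdot-x_i)$ at $x_Q$.

(b) In the spectral representation of $f$, replace $e^{\mathrm i\xi\cdot x}$ by its Taylor polynomial at $x_Q$ when $|\xi|\le1/h$, and by zero otherwise. The squared error is at most
$$Ch^{-2|\gamma|}\int\min\{(h|\xi|)^{2m_0},(h|\xi|)^{2|\gamma|}\}F\,d\xi\lesssim h^{2\nu-2|\gamma|}.\qquad\square$$

The natural polynomial approximation of $\sigma^2$ is $P=1-q^\top Aq$. It satisfies
$$P-\sigma^2=2e^\top Aq+e^\top Ae=2e^\top w-e^\top Ae.\tag{4}$$

**Lemma 2 (Posterior variance).** *For every design:*

*(a) $\sigma^{-2}\lesssim h^{-2\nu}+n(Q)$ on $Q$.*

*(b) If $Q$ contains $n'$ observations, then $\sum_{x_i\in Q}\sigma^2(x_i)\lesssim1+h^{2\nu}n'$. Moreover,*
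$$\sum_i\sigma(x_i)\chi_Q(x_i)\lesssim h^{-\nu}+h^\nu n(Q).$$

*(c) There is a nonnegative polynomial $P_Q$ with $|\sigma-\sqrt{P_Q}|\lesssim h^\nu$ on $Q$.*

*Proof.* (a) Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Then
$$\sigma^2(x)=\Big\|k(\cdot-x)-\sum_iw_i(x)k(\cdot-x_i)\Big\|_{\mathcal H}^2+\lambda|w(x)|^2.$$
By Cauchy–Schwarz, every $g\in\mathcal H$ satisfies
$$g(x)^2\le\sigma^2(x)\Big(\|g\|_{\mathcal H}^2+\lambda^{-1}\sum_ig(x_i)^2\Big).$$
Take a smooth bump of radius $h$ with $g(x)=1$. Its squared norm is a multiple of $\int|\hat g|^2/F$, which is $O(h^{-2\nu})$.

(b) Discarding the data outside $Q$ can only increase the variances. Their sum then equals $\sum_j\lambda s_j/(\lambda+s_j)$, where $s_1\ge s_2\ge\cdots$ are the eigenvalues of the remaining Gram matrix.

Let $D$ be the dimension of our space of polynomials. The first $D$ terms contribute at most $\lambda D$. The tail $\sum_{j>D}s_j$ is the least mean squared distance of $(f(x_i))_{x_i\in Q}$ from a subspace of dimension at most $D$. By Lemma 1(b) it is $O(h^{2\nu}n')$.

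Cauchy–Schwarz now gives
$$\sum_{x_i\in Q}\sigma(x_i)\lesssim\sqrt{n'}+h^\nu n'\lesssim h^{-\nu}+h^\nu n'.$$
Apply this to the translates of $Q$ that tile $\mathbb R^d$. On each translate $\chi_Q$ is constant up to a bounded factor, and these values are summable. This proves the second inequality.

(c) Let $P_Q(x)$ be the posterior variance of $f_Q(x)$. Apply Lemma 1(b) and the triangle inequality. $\square$

**Lemma 3 (Subdivision).** *Let $R$ be a cube of side $\ell$, let $b_i\ge0$ have sum $W$, and let $s,\delta>0$. Call a dyadic subcube $Q$ of side $h$ heavy if $h^s\sum_ib_i\chi_Q(x_i)>\delta$. There are*
$$O\big(\min\{(\ell/h)^d,\;Wh^s/\delta\}\big)$$
*heavy cubes of side $h$. Repeatedly splitting heavy cubes partitions $R$ into $O\big(1+(W\ell^s/\delta)^{d/(s+d)}\big)$ cubes, none of them heavy.*

*Proof.* The functions $\chi_Q$ for dyadic cubes of one size have bounded sum, which gives the first claim. Summing that claim over dyadic $h$ gives the second. $\square$

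The real field expanded by $\exp$ and $\Phi$ is o-minimal [13]. In an o-minimal structure, the members of a definable family have a uniformly bounded number of connected components [14]. We apply this with cubes, polynomial coefficients, $\tau$ and $\alpha$ as parameters.

**Lemma 4 (Counting in one cube).**

*(a) Let $\tilde u$ be obtained from $\log a_{\rm PI}$, $\log a_{\rm EI}$ or $a_{\rm UCB}$ by replacing $\mu$ and $\sigma^2$ with polynomials. Suppose that $\tilde u$ is continuous on $Q\subset\mathcal X$ and that $|u-\tilde u|\le\varepsilon/4$ there. Then $Q$ contains $O(1)$ members of any $\varepsilon$-separated set for $u$.*

*(b) Let $P$ be a polynomial that is positive on $Q$, let $g\in\mathbb R$, and let $\Delta$ be a $j\times j$ minor of $g\nabla^2\sqrt P$. Then*
$$\int_Q|\Delta|\,\mathbf 1\{|g\nabla\sqrt P|\le r\}\,dx\lesssim r^jh^{d-j}.$$

*Proof.* (a) For each member $x\in Q$, let $U_x$ be its component in $Q\cap\{\tilde u>\tilde u(x)-\varepsilon/4\}$. This set is path-connected, and $u>u(x)-3\varepsilon/4$ on it. Hence the sets $U_x$ are disjoint.

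The maximum of $\tilde u$ over the closure of $U_x$ is attained in $U_x$. So $U_x$ meets the set $L$ of local maxima of $\tilde u$ on $Q$. A function on $Q$ has only countably many local maximum values, so $\tilde u$ is constant on each component of $L$. Thus each $U_x$ contains an entire component of $L$. By o-minimality there are $O(1)$ components.

(b) Fix the $d-j$ coordinates that do not index a column of $\Delta$. Then $\Delta$ is the Jacobian of a map into $\mathbb R^j$. Its regular preimages of any point are isolated points of a definable fiber, so there are $O(1)$ of them. The area formula bounds the integral over the slice by $Cr^j$. Integrate over the fixed coordinates. $\square$

A *replicated lattice* has $n$ observations at each point of $h\mathbb Z^d\cap\mathcal X$, where $1/h$ is an integer. Thus $t=n(1+1/h)^d$. Define
$$\Theta(u)=\sum_{m\in\mathbb Z^d\setminus\{0\}}|m|^{-p}\cos(2\pi m\cdot u).$$

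**Lemma 5 (Oscillation of the variance).** *Consider replicated lattices with $th^p\to0$ and $t^{2+\theta}h^p\to\infty$. Then $\sigma^2\asymp t^{\theta-1}$ on $\mathcal X$. Uniformly on compact subsets of the interior of $\mathcal X$,*
$$\sigma^2(x)=V_0\Big(1-th^p\big(c_2\Theta(x/h)+o(1)\big)\Big),\tag{5}$$
*where $V_0$ does not depend on $x$ and $c_2>0$ is a constant. If also $\nu>2$ and $th^{p-1}\gtrsim1$, the $o(1)$ term has gradient $o(1)$ with respect to $x/h$. For large $t$, every lattice cell $Q\subset[\frac14,\frac34]^d$ satisfies*
$$\max_{\partial Q}\sigma\le(1-c\,th^p)\,\sigma(x_Q).\tag{6}$$

*Proof.* Put $\Lambda=(\lambda/n)(h/2\pi)^d\sim\lambda(2\pi)^{-d}/t$ and $\ell=\Lambda^{1/p}$. Then $\ell\to0$ and $h/\ell\to0$.

*Size of the variance.* A cube $R\subset\mathcal X$ of side $\ell$ contains $\asymp\ell^{-2\nu}$ observations, and $n(R)\asymp\ell^{-2\nu}$. Lemma 2(a) gives $\sigma\gtrsim\ell^\nu$. By Lemma 2(b,c), the average of $P_R$ over the sites in $R$ is $O(\ell^{2\nu})$. Since $h/\ell\to0$ and $P_R$ is a nonnegative polynomial, the same bound holds for its supremum. Lemma 2(c) now gives $\sigma^2\asymp\ell^{2\nu}\asymp t^{\theta-1}$.

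*The infinite lattice.* Suppose first that all sites of $h\mathbb Z^d$ are observed. On $T=[-\pi/h,\pi/h]^d$, write
$$F_m(\xi)=F(\xi+2\pi m/h),\qquad S=\Lambda+\sum_{m\ne0}F_m,\qquad Z=F_0+S.$$
The averaged observations have spectral density $Z$, which we extend periodically. Let $u=x/h$ and $U=\sum_{m\ne0}F_me^{2\pi\mathrm im\cdot u}$. The normal equations give the weight of site $hj$ and the prediction variance:
$$\bar w_j(x)=\Big(\frac h{2\pi}\Big)^d\int_{\mathbb R^d}\frac FZ\,e^{\mathrm i\xi\cdot(x-hj)}d\xi,\qquad V(x)=1-\int_T\frac{|F_0+U|^2}Z\,d\xi.$$

We have $|U|\le S-\Lambda\lesssim h^p=o(\Lambda)$. Hence $F_0/Z\asymp\min\{1,(\ell|\xi|)^{-p}\}$ and $I:=\int_TF_0/Z\asymp\ell^{-d}$. Set
$$V_0=1-\int_T\frac{F_0^2}Z=\int_T\Big(S-\Lambda+\frac{F_0S}Z\Big)=(1+o(1))\Lambda I.$$
The term $\int_T|U|^2/Z$ is $O(h^{2p-d}/\Lambda)=o(h^pI)$. Under the probability density $F_0/(ZI)$, the vector $h\xi$ tends to zero in probability. Also, $h^{-p}F_m\lesssim|m|^{-p}$ for $m\neq0$, and $h^{-p}F_m\to c_0(2\pi|m|)^{-p}$ as $h$ and $h\xi$ tend to zero. Therefore
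$$V=V_0-2h^pI\big(c_0(2\pi)^{-p}\Theta(u)+o(1)\big).$$
This is (5) for $V$. When $\nu>2$ we have $\sum_{m\neq0}|m|^{1-p}<\infty$, so the same estimates hold after one differentiation in $u$.

*Removing the exterior sites.* By (3), on $T$,
$$|\partial^\gamma(1/Z)|\lesssim(1+|\xi|)^{p-|\gamma|},\qquad \sum_{m\ne0}|\partial^\gamma F_m|\lesssim\Lambda(1+|\xi|)^{-|\gamma|}.$$
Since $F_0/Z=1-S/Z$, it follows that
$$\sum_m|\partial^\gamma(F_m/Z)|\lesssim\Lambda(1+|\xi|)^{p-|\gamma|}\qquad(\gamma\ne0).$$
Integrating by parts $r>p+d$ times gives $|\bar w_j(x)|\lesssim h^d\Lambda|x-hj|^{-r}$. For $x$ in a compact subset of the interior, the sites outside $\mathcal X$ therefore have total absolute weight $O(\Lambda)$.

Now $\sigma^2(x)-V(x)=\|\Pi f(x)\|_{L^2}^2$, where $\Pi$ projects onto the orthogonal complement of the retained observations within the span of all observations. The bound on the weights gives $\|\Pi f(x)\|_{L^2}=O(\Lambda)$. Thus $\sigma^2-V=O(\Lambda^2)=o(h^pI)$, because $t^{2+\theta}h^p\to\infty$.

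When $\nu>2$, we also have $\|\Pi\nabla f(x)\|_{L^2}\lesssim1$. So the gradient of $\sigma^2-V$ in $u$ is $O(h\Lambda)$, which is $o(h^pI)$ if $th^{p-1}\gtrsim1$.

*The profile.* Let $\vartheta_s(v)=\sum_{j\in\mathbb Z}e^{-sj^2}\cos2\pi jv$. We use the standard representation
$$\Theta(u)=\frac1{\Gamma(p/2)}\int_0^\infty s^{p/2-1}\Big(\prod_j\vartheta_s(u_j)-1\Big)ds.$$
By Jacobi's product formula, $\vartheta_s$ is positive, has negative derivative on $(0,\frac12)$, and is symmetric about $\frac12$. Hence the center is the unique minimizer of $\Theta$ on $[0,1]^d$, which proves (6). When $\nu>2$, the representation also shows that $\partial_j\Theta<0$ where $u_j=\frac14$, and $\partial_j\Theta>0$ where $u_j=\frac34$. $\square$

For PI, EI and GP-UCB respectively, let $g(z)$ be $-z$, $\phi(z)/\Phi(z)$ and $\alpha$. In each case $-\nabla a$ is a positive multiple of
$$G=\nabla\mu-g(z)\nabla\sigma.$$
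Put $H=\nabla^2\mu-g(z)\nabla^2\sigma$. Let $\det_+H$ equal $\det H$ if $H$ is positive definite, and zero otherwise.

**Lemma 6 (Kac–Rice bound).** *Let $\nu>2$, and consider the Bayesian model with a fixed design and deterministic $\tau$. The expected number of interior local maxima of $a$ is at most*
$$C\int_{\mathcal X}\int_{\mathbb R}\mathbb E\big[\det\nolimits_+H(x)\,\big|\,\mu(x)=u,\ \nabla\mu(x)=v\big]\,e^{-c(u^2+|v|^2)}\,du\,dx,\tag{7}$$
*where $v=g\big((\tau-u)/\sigma(x)\big)\nabla\sigma(x)$. Under this conditioning, $\mathbb E|\nabla^2\mu(x)|^j\lesssim(1+|u|+|v|)^j$ for $j\le d$. The same statements hold on each face of $\mathcal X$, with derivatives taken along the face.*

*Proof.* The covariance of $(\mu,\nabla\mu,\nabla^2\mu)(x)$ increases when observations are added, and it is at most the corresponding covariance for $f$.

We show that the covariance of $(\mu,\nabla\mu)(x)$ is at least $cI$. It suffices to treat the design consisting of the vertices. The Matérn kernel is a scale mixture of Gaussians, so $k>0$ and $\nabla k(x)=-k_1(x)x$ with $k_1>0$. If $b\mu(x)+v\cdot\nabla\mu(x)$ has variance zero, then
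$$b\,(k/k_1)(x-x_i)=v\cdot(x-x_i)$$
at every vertex $x_i$. Averaging with weights whose barycenter is $x$ gives $b=0$, and then $v=0$. Compactness makes the bound uniform. The density bound in (7) follows, and Gaussian regression gives the conditional moments.

In particular, $G(x)$ has a uniformly bounded density. A $C^1$ random field from $\mathbb R^d$ to $\mathbb R^d$ with this property almost surely has no degenerate zero [10, Proposition 2.1]. So $\nabla G\succ0$ at every interior local maximum.

At a zero of $G$ we have $\nabla z=-(g+z)\nabla\sigma/\sigma$, and hence
$$\nabla G=H+g'(z)\,(g+z)\,\nabla\sigma\nabla\sigma^\top/\sigma.$$
The last term vanishes for PI and GP-UCB. For EI it is negative semidefinite, because $g'=-g(g+z)$. Thus $\det\nabla G\le\det_+H$ at every interior local maximum. By the inverse function theorem, the number of these maxima is at most
$$\liminf_{r\to0}\ \frac1{\operatorname{vol}\{|v|<r\}}\int_{\mathcal X}\det\nolimits_+H\;\mathbf 1\{|G|<r\}\,dx.$$
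Fatou's lemma and dominated convergence give (7). The argument on a face is identical. $\square$

### 3.3 Proof of Theorem 1

Every local maximum is a vertex or a local maximum in the relative interior of some face. We write the upper bounds for the interior of $\mathcal X$. The same estimates apply on the other faces.

*Part (i).* For a fixed design, $\sigma(x)=\|(f-\mu)(x)\|_{L^2}$. Differentiating twice along a unit vector $v$ and using Cauchy–Schwarz gives
$$\partial_v^2\sigma\ge-\|\partial_v^2(f-\mu)(x)\|_{L^2}\ge-C.$$
Hence $\det_+H\le(|\nabla^2\mu|+C\alpha)^d$. Substituting in (7) proves the claim.

*Part (ii), upper bound.* Let $\sigma_*=\min\sigma$. Apply Lemma 3 to $\mathcal X$ with unit weights, $s=2\nu-1$ and a small constant $\delta$. This gives $O(t^{d/(p-1)})$ cubes, each with $h^{2\nu}n(Q)\le\delta h$. On each of them, Lemma 2(a) and balance give $h^{2\nu}\lesssim\sigma_*^2$.

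Fix one such cube, a point $x\in Q$, and $|\gamma|\le2$. Since $Aq=w-Ae$, inequality (1) and Lemma 1(a) give
$$\sup_{x'\in Q}h^{|\gamma|}\big|\partial^\gamma e(x)^\top Aq(x')\big|\lesssim(\sigma_*^2+h^{2\nu})\,h^{2\nu}n(Q)\lesssim\delta h\sigma_*^2.$$
The expression is a polynomial in $x'$, so (2) bounds its scaled derivatives in $x'$ as well. Also $\|e^\top Ae\|_Q\lesssim h^{4\nu}n(Q)$. By (4),
$$\|P-\sigma^2\|_Q\lesssim\delta h\sigma_*^2.$$
For small $\delta$ we get $P\asymp\sigma_*^2$ on $Q$, and then $\|P\|_Q\lesssim\sigma_*^2$ by (2). Taking square roots yields
$$|\nabla(\sigma-\sqrt P)|\lesssim\sigma_*,\qquad|\nabla^2(\sigma-\sqrt P)|\lesssim\sigma_*/h.\tag{8}$$

For a real number $g$, put $b=|g|\sigma_*$ and
$$I_Q(g)=\int_Q\sum_\Delta|\Delta|\,e^{-c|g\nabla\sigma|^2}dx,$$
where $\Delta$ ranges over all minors of $g\nabla^2\sigma$, including the empty minor $1$. By (8), a minor of order $j$ is bounded by a sum of terms $C(b/h)^{j-i}|\tilde\Delta|$, where $\tilde\Delta$ is a minor of $g\nabla^2\sqrt P$ of order $i\le j$. Also, $|g\nabla\sigma|\le r$ implies $|g\nabla\sqrt P|\le r+Cb$.

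By Lemma 4(b), the integral of each term over $\{|g\nabla\sigma|\le r\}$ is at most
$$C(b/h)^{j-i}(r+b)^ih^{d-i}\lesssim(r+b)^d\qquad(r\ge1).$$
Summing over integers $r$ with the Gaussian weights gives $I_Q(g)\lesssim(1+b)^d$.

Now expand the determinant in (7) into minors, and absorb the conditional moments into the exponential. Substitute $u=\tau-z\sigma(x)$, and use $\sigma_*\le\sigma\le\kappa\sigma_*$. This bounds (7) by
$$C\sum_Q\int_{\mathbb R}\sigma_*e^{-c\sigma_*^2z^2}I_Q(g(z))\,dz.$$
Since $|g(z)|\lesssim1+|z|$ and $\sigma_*\le1$, each integral is $O(1)$. The total is $O(t^{d/(p-1)})$.

*Part (ii), lower bound.* Let $M$ be a large constant. Take a replicated lattice with $h^{p-1}\sim M/t$ and $n=\lfloor t(1+1/h)^{-d}\rfloor$. As $n\to\infty$, it uses $(1-o(1))t$ observations. Lemma 5 applies and shows that the design is balanced.

Fix a cell $Q\subset[\frac14,\frac34]^d$. The Gaussian variable $\mu(x_Q)$ has variance $1-o(1)$. Jensen's inequality gives $\mathbb E\sup|\nabla\mu|\le\mathbb E\sup|\nabla f|<\infty$. So there are constants $L$ and $c_\tau>0$, independent of $M$, such that with probability at least $c_\tau$,
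$$\mu(x_Q)-\tau\ge1\qquad\text{and}\qquad\sup|\nabla\mu|\le L.$$
On this event, (6) shows that every $x\in\partial Q$ satisfies
$$\mu(x)-\tau\ge(1-L\sqrt d\,h)(\mu(x_Q)-\tau),\qquad\sigma(x)\le(1-cMh)\sigma(x_Q).$$
If $cM>L\sqrt d$, both $z$ and $\sigma$ are smaller on $\partial Q$ than at $x_Q$. Hence PI and EI each have a local maximum inside $Q$. Summing over the $\asymp h^{-d}$ cells completes the proof. $\square$

### 3.4 Proof of Theorem 2

*Part (i).* Let $d_Q(g)$ be the uniform distance on $Q$ from $g$ to the polynomials, and fix $r>d$. This distance is a seminorm, and $\mu=\mathbb E[f\mid\text{data}]$. Jensen's inequality, the scaled embedding $W^{1,r}(Q)\subset C(Q)$ and Lemma 1(b) give
$$\mathbb E\,d_Q(\mu)^r\le\mathbb E\,d_Q(f)^r\lesssim h^{\nu r}.$$

Start from dyadic cubes of side $h_0\asymp(\varepsilon/(1+\alpha))^{1/\nu}$. Choose the constant small enough that Lemma 2(c) approximates $\alpha\sigma$ within $\varepsilon/8$ on these cubes and their subcubes. Split a cube whenever $d_Q(\mu)>\varepsilon/8$. The expected number of splits is at most
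$$C\sum_{\text{dyadic }h\le h_0}h^{-d}(h^\nu/\varepsilon)^r\lesssim h_0^{-d}.$$
Apply Lemma 4(a) to the final cubes.

*Part (ii), upper bound.* We subdivide twice. The first partition gives a local lower bound on $\sigma$. The second gives the relative accuracy that this lower bound requires.

Apply Lemma 3 to $\mathcal X$ with unit weights, $s=2\nu$ and $\delta=1$. A resulting cube $R$ of side $\ell$ has $n(R)\le\ell^{-2\nu}$, so $\sigma\gtrsim\ell^\nu$ on $R$ by Lemma 2(a). The number $M_\ell$ of these cubes with side $\ell$ satisfies
$$M_\ell\lesssim\min\{\ell^{-d},\,t\ell^{2\nu}\}.\tag{9}$$

Put $\zeta=Ay$, so that $\sum_i|\zeta_i|\le Bt/\lambda$. For each $R$ define
$$b_i=\chi_R(x_i)\big(1+|\zeta_i|/B+\ell^{-\nu}\sigma(x_i)\big),\qquad W_R=\sum_ib_i.$$
Lemma 2(b) gives $W_R\lesssim\ell^{-2\nu}+\sum_i\chi_R(x_i)|\zeta_i|/B$. By (9),
$$\sum_{R\text{ of side }\ell}W_R\lesssim t.\tag{10}$$

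Subdivide $R$ by Lemma 3 with these weights, $s=2\nu$ and $\delta=c_3\varepsilon\ell^{2\nu}/B^2$, where $c_3$ is a small constant. This gives $O(1+(W_RB^2/\varepsilon)^\theta)$ cubes $Q$. Since $\chi_Q\lesssim\chi_R$, Lemma 1(a) gives, on each $Q$,
$$\sum_i|e_i|\lesssim\delta,\qquad\sum_i|\zeta_ie_i|\lesssim B\delta,\qquad\sum_i\sigma(x_i)|e_i|\lesssim\ell^\nu\delta.$$
Let $\tilde\mu=q^\top\zeta$. From (1), (4) and $\delta\le\ell^{2\nu}\lesssim\sigma^2$, we obtain
$$|\mu-\tilde\mu|\lesssim B\delta,\qquad|P-\sigma^2|\lesssim\sigma\ell^\nu\delta+\delta^2\lesssim\delta\sigma^2.$$

Consequently $\tilde z=(\tau-\tilde\mu)/\sqrt P$ satisfies $|z-\tilde z|\lesssim B\delta\ell^{-\nu}$, while $|z|,|\tilde z|\lesssim B\ell^{-\nu}$. The derivatives of $\log\Phi$ and $\log\psi$ are $O(1+|z|)$. Replacing $(\mu,\sigma^2)$ by $(\tilde\mu,P)$ therefore changes $\log a$ by $O(B^2\delta\ell^{-2\nu})$. This is at most $\varepsilon/4$ for small $c_3$.

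Lemma 4(a), Hölder's inequality and (10) now give
$$\rho(\log a,\varepsilon)\lesssim\sum_\ell\Big(M_\ell+M_\ell^{1-\theta}(tB^2/\varepsilon)^\theta\Big).$$
The bound (9) peaks at $t^\theta$ and decays geometrically on both sides. Hence the sum is $O\big((B^2/\varepsilon)^\theta t^{\theta(2-\theta)}\big)$.

*Part (ii), lower bound.* Take a replicated lattice with $h^p\sim M\varepsilon B^{-2}t^{\theta-2}$ and $n=\lfloor t(1+1/h)^{-d}\rfloor$. Since $\theta(2-\theta)<1$, we have $n\to\infty$, and the hypotheses of Lemma 5 hold.

Give two observations at one site the responses $B$ and $-B$, and give all others the response $0$. Then $\mu\equiv0$, $\tau=-B$ and $z=-B/\sigma$.

For $z<0$, the derivatives of $\log\Phi$ and $\log\psi$ are at least $|z|$. By (6), for every cell $Q\subset[\frac14,\frac34]^d$ and every $x\in\partial Q$,
$$\log a(x_Q)-\log a(x)\ge\tfrac12B^2\big(\sigma^{-2}(x)-\sigma^{-2}(x_Q)\big)\ge cB^2t^{2-\theta}h^p\ge\varepsilon,$$
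provided that the constant $M$ is large. The maximizers in these cells are therefore $\varepsilon$-separated. Their number is $\asymp h^{-d}\asymp(B^2/\varepsilon)^\theta t^{\theta(2-\theta)}$. $\square$

## 4 Consequences for Local Optimizers

Table 1 gives the exponents for the Matérn 5/2 kernel used in the experiments of [1]. For comparison, the maximum information gain is $O(t^\theta)$ up to logarithmic factors [15].

**Table 1.** Exponents of $t$ for $\nu=5/2$.

| Quantity | $d=1$ | $d=2$ | $d=6$ | $d=8$ |
|---|---|---|---|---|
| Maxima of GP-UCB, Theorem 1(i) | 0 | 0 | 0 | 0 |
| Information gain | 1/6 | 2/7 | 6/11 | 8/13 |
| Maxima of PI and EI, Theorem 1(ii) | 1/5 | 1/3 | 3/5 | 2/3 |
| Peaks of PI and EI, Theorem 2(ii) | 11/36 | 24/49 | 96/121 | 144/169 |

On the lattices above, the extra maxima can also capture almost every ascent.

**Corollary 1.** *Let $\nu>2$. Consider the Bayesian model on replicated lattices with $h^{p-1}\sim(\log t)/t$, and let $\tau$ be $\min_iy_i$ or $\min_i\mu(x_i)$. With probability tending to one, the gradient ascent flow of PI or EI from a uniform initial point stays within $2\sqrt d\,h$ of that point.*

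*Proof.* Let $x_0$ be the initial point. With probability arbitrarily close to one, it lies in a fixed compact subset of the interior.

We have $\sup\sigma\to0$, and $\sup|\nabla\mu|$ is bounded in probability. Hence $\mu\to f$ uniformly in probability, and $\min_i\mu(x_i)\to\min f$. Also $\min_iy_i\to-\infty$ in probability. Both thresholds therefore satisfy $\tau\le\min f+o_{\mathbb P}(1)$.

Almost surely $\nabla f(x_0)\ne0$, so $f(x_0)>\min f$. Thus $\mu-\tau$ is positive and bounded away from zero in probability on the ball of radius $2\sqrt d\,h$ about $x_0$.

The gradient of $a$ is a positive multiple of $g(z)\sigma\nabla\log\sigma-\nabla\mu$, and $g(z)\sigma\ge\mu-\tau$. By Lemma 5 and the signs of $\partial_j\Theta$ found in its proof,
$$\partial_j\log\sigma\ge c\log t\ \text{ where }x_j/h\in\tfrac14+\mathbb Z,\qquad\partial_j\log\sigma\le-c\log t\ \text{ where }x_j/h\in\tfrac34+\mathbb Z.$$
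Enclose $x_0$ in a box with sides at most $3h/2$, whose lower faces are of the first kind and whose upper faces are of the second. With probability tending to one, the flow points inward on every face. $\square$

On these designs $\beta_g\to0$ in probability. For fixed $N$, the multi-started optimizer returns a point within $o(1)$ of one of its $N$ random initial points. Replacing $a$ by $\log a$ does not help, because the two flows have the same trajectories.

## 5 Conclusion

We determined how the number of local optimizers can grow with the data. Under the prior, the count for GP-UCB depends on $t$ only through $\alpha$. For PI and EI it can grow polynomially, and we found the sharp exponent for each of two ways of counting.

Theorem 1 requires a non-adaptive design, and its upper bound for PI and EI also requires balance and a deterministic threshold. Theorem 2 removes these conditions but counts only separated maxima. Our lower bounds use constructed designs, so the growth of $\rho_t$ along the trajectory of EI itself remains open.
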